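\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newtheorem*{defi}{Definition}

\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\di}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\cvd}{\overset{d}{\longrightarrow}}
\newcommand{\re}{\operatorname{Re}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Pairing of the estimated eigenvalues]{Pairing of the estimated eigenvalues in stable but very nearly unstable processes}
\author{Claude}
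\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate the eigenvalues of the least squares companion matrix when a stationary autoregression of any order has $m$ eigenvalues at distances $\delta_1 \leq \dots \leq \delta_m = o(1/n)$ from a point of the unit circle. Least squares merges them two by two: the estimated distances have the exact orders $\sqrt{\delta_1\delta_2}, \sqrt{\delta_3\delta_4}, \dots$, where $\delta_j$ is read as $1/n$ for $j>m$. We also obtain the joint limit law. The first $\lfloor m/2\rfloor$ estimates are asymptotically those that Prony's method extracts from the initial state, which leads to independent Cauchy variables or to the poles of a Pad\'e approximant of white noise. The last $\lfloor m/2\rfloor$ come from a Dickey--Fuller regression with a polynomial trend, although no trend is fitted. The noise only needs a finite variance, and the eigenvalues may approach the circle at arbitrary rates, provided they do so non-tangentially.
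\end{abstract}

\maketitle

\section{Introduction and Assumptions}

The stability of an autoregression is read from the eigenvalues of its companion matrix, and in practice from those of the estimated matrix. At first order, their behavior near the unit circle is well understood. Let $n$ be the sample size and $1-\delta$ the coefficient. If $n\delta\to+\infty$, the least squares error is asymptotically normal and small compared to $\delta$, see Giraitis and Phillips \cite{GP06} and Phillips and Magdalinos \cite{PM07}. If $n\delta$ has a positive limit, the error is of order $1/n$, see Chan and Wei \cite{CW87} and Phillips \cite{P87}. If $n\delta\to0$ and the process is stationary, the initial value dominates the path, and Andrews and Guggenberger \cite{AG08} obtain a Cauchy limit at the rate $\sqrt{n/\delta}$. Phillips and Magdalinos \cite{PM09} find the same law for a random walk started in the distant past, and show that such an initial value acts like an intercept in a vector random walk. These last two papers are the closest to ours.

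\smallskip

At higher orders, Chan and Wei \cite{CW88} cover unit roots of any multiplicity, Pantula and Fuller \cite{PF93} study the estimated roots at order two, and Jeganathan \cite{J91} and Buchmann and Chan \cite{BC13} treat nearly unstable models. The initial value does not dominate in these works. Stationary processes with several roots at distance of order $1/n$ from unity are considered by Dou and M\"uller \cite{DM21}, and drifting coefficients at order two by Shin \cite{S24}. Our starting point is the work of Pro\"ia \cite{P20}, who takes a stationary process whose companion matrix $A_n$ has spectral radius $\rho(A_n)\to1$. He proves moderate deviations when the limit of $A_n$ has distinct eigenvalues and $1-\rho(A_n)$ is somewhat larger than $n^{-1/3}$. Badreau and Pro\"ia \cite{BP23,BP23b} obtain asymptotic normality and tests for simple real unit roots as long as $n(1-\rho(A_n))\to+\infty$. The conclusion of \cite{P20} names multiple eigenvalues and exponentially small neighborhoods of the circle as two directions for the study of deviations. Taken together, they raise a more basic question that we have not met in the literature: \emph{where are the estimated eigenvalues when several true ones lie within $o(1/n)$ of the same point of the circle?}

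\smallskip

The theory of unit roots suggests that they all lie at distance $1/n$, and the first-order result suggests $\sqrt{\delta/n}$. We show that an eigenvalue of multiplicity $m$ at distance $\delta=o(1/n)$ produces instead $\lfloor m/2\rfloor$ estimates at distance $\delta$, however small $\delta$ is, as many at distance $1/n$, and one at distance $\sqrt{\delta/n}$ if $m$ is odd. This is a case of a general rule, by which consecutive distances are replaced by their geometric mean. The rate of \cite{AG08} is what remains of the rule when an eigenvalue has no partner. The difficulty is that the regressors are asymptotically collinear on several scales at once. We separate them by a random change of basis, made of polynomials that are formally orthogonal with respect to the initial state. The limit regression then merges $\lceil m/2\rceil$ estimates into a single point, and we recover them from an approximate orthogonality relation.

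\smallskip

Fix $p\geq1$. For each $n$, let $(X_{n,t})_{t\in\mathbb{Z}}$ be the stationary causal solution of
\begin{equation*}
X_{n,t}=\sum_{i=1}^{p}\theta_{n,i}\,X_{n,t-i}+\veps_t ,
\end{equation*}
where $\theta_n\in\dR^p$. The companion matrix $A_n$ has the characteristic polynomial
\begin{equation*}
a_n(z)=z^p-\theta_{n,1}z^{p-1}-\dots-\theta_{n,p}.
\end{equation*}
With $\Phi_{n,t}=(X_{n,t},\dots,X_{n,t-p+1})^T$, the ordinary least squares (OLS) estimator is
\begin{equation*}
\wh\theta_n=S_{n-1}^{-1}\sum_{t=0}^{n-1}\Phi_{n,t}\,X_{n,t+1},\qquad S_{n-1}=\sum_{t=0}^{n-1}\Phi_{n,t}\,\Phi_{n,t}^T .
\end{equation*}
We write $\wh A_n$ and $\wh a_n$ for the matrix and the polynomial built on $\wh\theta_n$.

\begin{rem}
The notation $x_n\asymp y_n$ means that $x_n/y_n$ and $y_n/x_n$ are bounded for large $n$, and $x_n\asymp_{\dP}y_n$ that they are bounded in probability. Zeros and eigenvalues are counted with multiplicity, and polynomials converge coefficientwise. Every random matrix that we invert will be shown to be invertible with probability tending to one, and definitions are arbitrary on the exceptional event. The index $n$ is often omitted.
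\end{rem}

\subsection{Hypotheses}

We work under three conditions.
\begin{enumerate}[label=(H$_\arabic*$)]
\item\label{H1} \textit{Noise}. The $\veps_t$ are real, i.i.d. and centered, with variance $0<\sigma^2<+\infty$.
\item\label{H2} \textit{Near instability}. We have $\rho(A_n)<1$ for all $n$, and $A_n\to A$ with $\rho(A)=1$.
\item\label{H3} \textit{Non-tangential approach}. Let $\zeta$ be any unit eigenvalue of $A$, that is $|\zeta|=1$. Let $M$ be its algebraic multiplicity and $\lambda_1,\dots,\lambda_M$ the eigenvalues of $A_n$ that tend to $\zeta$. There are a constant $K$ and points $\zeta_n$ of the unit circle such that
\begin{equation*}
\delta_j:=|\lambda_j-\zeta_n|\leq K\,(1-|\lambda_j|),\qquad 1\leq j\leq M .
\end{equation*}
We require $\zeta_n=\zeta$ if $\zeta=\pm1$, and conjugate choices for conjugate eigenvalues.
\end{enumerate}
We number the $\lambda_j$ so that $\delta_1\leq\dots\leq\delta_M$. Near $\zeta$ we use the coordinate
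\begin{equation}\label{Coord}
w=n\,(z/\zeta_n-1).
\end{equation}
The coordinate of $\lambda_j$ is denoted by $-g_j$, and $d_j=|g_j|=n\delta_j$. Limit laws need a fourth condition.
\begin{enumerate}[label=(H$_\arabic*$)]
\setcounter{enumi}{3}
\item\label{H4} \textit{Convergence of the rates}. For each unit eigenvalue $\zeta$, there are integers $m,\ell\geq0$ such that $g_j\to0$ for $j\leq m$, $g_j$ has a finite non-zero limit for $m<j\leq m+\ell$, and $d_j\to+\infty$ for $j>m+\ell$. Moreover, $g_i/d_j$ converges for $i\leq j\leq m$.
\end{enumerate}

\subsection{Comments on the hypotheses}

No rate is imposed, and $A$ may have multiple or zero eigenvalues. Hypothesis \ref{H3} holds when $\lambda_1,\dots,\lambda_M$ have the same argument. It therefore covers real spectra, exactly repeated eigenvalues, and the distinct limit eigenvalues of \cite{P20}. Section \ref{SecDisc} shows that it cannot simply be removed. Hypothesis \ref{H4} only selects a regime, since every subsequence has a further subsequence along which it holds.

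\smallskip

Under \ref{H4}, we call $\lambda_1,\dots,\lambda_m$ the \emph{deep} eigenvalues at $\zeta$ and $\lambda_{m+1},\dots,\lambda_{m+\ell}$ the \emph{local} ones. The eigenvalues of $A_n$ that are neither deep nor local at any $\zeta$ are called \emph{ordinary}. They satisfy $n(1-|\lambda|)\to+\infty$, and their number is denoted by $p_0$. At each $\zeta$, we set
\begin{equation*}
k=\lfloor m/2\rfloor,\qquad h=\lceil m/2\rceil,\qquad P_n(w)=\prod_{j=1}^{m}(w+g_j),\qquad L_n(w)=\prod_{j=m+1}^{m+\ell}(w+g_j).
\end{equation*}
Then $P_n\to w^m$, and $L_n$ has a limit $L$. A \emph{block} is a maximal subset $\{j_0+1,\dots,j_1\}$ of $\{1,\dots,m\}$ on which the $d_j$ have the same order. For $r$ in this block, we set $c_r=\lim g_r/d_{j_1}$. Since $\re g_j\geq n(1-|\lambda_j|)\geq d_j/K$, the zeros of $L$ and the points $-c_r$ lie in the open left half-plane.

\smallskip

The results and some examples are in Section \ref{SecMain}, and the proofs are in Section \ref{SecProofs}.

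\section{Main results}\label{SecMain}

We first give the exact orders of the estimated distances, and then the limit laws. The latter involve two objects attached to each unit eigenvalue $\zeta$, one built on the initial state and one on the subsequent noise. Below, Brownian motions are real if $\zeta=\pm1$ and circular complex otherwise, with $\dE|W(1)|^2=1$. For a monic polynomial $b$ of degree $r\geq1$ with zeros in the open left half-plane, the \emph{stationary process of polynomial $b$} is the stationary solution of $b(\partial)V=\dot W$, understood as a linear It\^o equation for the state $(V,\dots,V^{(r-1)})$. This state is a non-degenerate Gaussian vector, and
\begin{equation}\label{CovCAR}
\dE\big[V^{(i)}(0)\,\overline{V^{(j)}(0)}\,\big]=\frac1{2\pi}\int_{\dR}\frac{(\di x)^i\,(-\di x)^j}{|b(\di x)|^2}\,\dd x .
\end{equation}

\begin{defi}[Prony polynomial]
Let $(Dy)_t=n(y_{t+1}-y_t)$, let $\eta_t=\zeta_n^{-t}\veps_{t+1}/\sigma$, and let $Y$ be the causal solution of $P_n(D)Y=\sqrt n\,\eta$. Set
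\begin{equation*}
\mu_j=(D^jY)_0\quad(0\leq j<m),\qquad \Delta_r=\det(\mu_{i+j})_{0\leq i,j<r},\qquad\Delta_0=1 .
\end{equation*}
The Prony polynomial $\Pi_n(w)=\sum_j\Pi_{n,j}w^j$ is the monic polynomial of degree $k$ such that $\sum_j\Pi_{n,j}\,\mu_{i+j}=0$ for $0\leq i<k$.
\end{defi}

The $\mu_j$ are linear functions of $\Phi_{n,0}$. When $\zeta=1$ and $m=p$, $Y_t$ is proportional to $X_{n,t+1-p}$. The zeros of $\Pi_n$ then correspond, through \eqref{Coord}, to the roots of the recursion of order $k$ that the first $2k$ observations satisfy exactly.

\begin{defi}[Limit regression]
Let $W^{[1]}=W$ be a Brownian motion, let $W^{[i+1]}(u)=\int_0^uW^{[i]}$, and let $V$ be the stationary process of polynomial $L$ driven by $W$. Consider the column vector of size $m+\ell$
\begin{equation*}
R(u)=\Big(\big(u^i/i!\big)_{0\leq i<h},\ \big(W^{[i]}(u)\big)_{1\leq i\leq k},\ \big(V^{(i)}(u)\big)_{0\leq i<\ell}\Big).
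\end{equation*}
Denote by $(\alpha_i)$, $(\beta_i)$ and $(\gamma_i)$ the three corresponding groups of entries of
\begin{equation*}
\vartheta=\Big(\int_0^1\overline R\,R^T\,\dd u\Big)^{-1}\int_0^1\overline R\,\dd W ,
\end{equation*}
and set
\begin{equation*}
Q(w)=w^kL(w)\Big(1-\sum_{i=1}^{k}\frac{\beta_i}{w^i}-\sum_{i=0}^{\ell-1}\frac{\gamma_i\,w^i}{L(w)}\Big),\qquad\cW_\zeta=\int_0^1|\vartheta^TR|^2\,\dd u .
\end{equation*}
\end{defi}

The polynomial $Q$ is monic of degree $k+\ell$. By Lemma \ref{LemLimReg}, almost surely, $\vartheta$ is well defined and $Q(0)\neq0$.

\subsection{Location of the estimated eigenvalues}

For a unit eigenvalue $\zeta$, let $\wh\lambda_1,\dots,\wh\lambda_M$ be the $M$ eigenvalues of $\wh A_n$ nearest to $\zeta_n$, by increasing distance. Let $\wh w_1,\dots,\wh w_M$ be their coordinates \eqref{Coord}.

\begin{thm}\label{ThmPair}
Assume \ref{H1}--\ref{H3}. Then $\wh\theta_n-\theta_n\to0$ in probability. For each unit eigenvalue $\zeta$ and each $j\leq M$,
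\begin{equation}\label{Pair}
|\wh\lambda_j-\zeta_n|\ \asymp_{\dP}\ \max\Big(\delta_j,\ \sqrt{\delta'_{2j-1}\,\delta'_{2j}}\Big),
\end{equation}
where $\delta'_i=\min(\delta_i,1/n)$ for $i\leq M$ and $\delta'_i=1/n$ for $i>M$.
\end{thm}
\begin{proof}
It is given in Section \ref{SecProofThm}.
\end{proof}

The maximum in \eqref{Pair} is the geometric mean when $\delta_j\leq1/n$, and it is $\delta_j$ otherwise.

\begin{thm}\label{ThmLaw}
Assume \ref{H1}--\ref{H4}. The ordinary eigenvalues $\lambda$ can be matched one-to-one with eigenvalues $\wh\lambda$ of $\wh A_n$ so that $\wh\lambda-\lambda=o_{\dP}(1-|\lambda|)$. At each unit eigenvalue $\zeta$, the following holds.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The zeros $\pi_1,\dots,\pi_k$ of $\Pi_n$ can be numbered so that $\wh w_j/\pi_j\to1$ in probability for $j\leq k$. For each block $\{j_0+1,\dots,j_1\}$,
\begin{equation}\label{CvgBlock}
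\Big(d_{j_1}^{\,j_1-j-1/2}\,g_{j_1+1}\cdots g_m\,\mu_j\Big)_{j_0\leq j<j_1}\cvd\big(G^{(j-j_0)}(0)\big)_{j_0\leq j<j_1},
\end{equation}
where $G$ is the stationary process of polynomial $\prod_{j_0<r\leq j_1}(w+c_r)$.
\item If $m$ is odd, so that $h=k+1$, then
\begin{equation*}
\frac{\Delta_{k+1}}{\Delta_k}\,\wh w_{k+1}\cvd\frac{\alpha_k\,L(0)}{Q(0)} .
\end{equation*}
\item We have $\prod_{j=h+1}^{m+\ell}(w-\wh w_j)\cvd Q(w)$.
\end{enumerate}
Finally, with a sum over the distinct unit eigenvalues of $A$,
\begin{equation}\label{Wald}
\cW_n:=\frac1{\sigma^2}\,(\wh\theta_n-\theta_n)^TS_{n-1}\,(\wh\theta_n-\theta_n)\cvd\chi^2_{p_0}+\sum_\zeta\cW_\zeta .
\end{equation}
All these convergences hold jointly. The processes $G$ of the various blocks, the pairs $(W,V)$ and the chi-square variable are mutually independent, except that the objects attached to $\bar\zeta$ are the conjugates of those attached to $\zeta$.
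\end{thm}
\begin{proof}
It is given in Section \ref{SecProofThm}.
\end{proof}

Thus the $k$ estimates nearest to $\zeta_n$ are determined, to first order, by the initial state alone. Their law is simple in two opposite situations.

\begin{cor}\label{CorLaw}
Assume \ref{H1}--\ref{H4}.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Suppose that $\zeta=\pm1$ and that $\delta_{2j}/\delta_{2j+1}\to0$ whenever $2j<m$. Then the variables
\begin{equation*}
\frac{\wh\lambda_j-\zeta}{\sqrt{\delta_{2j-1}\,\delta_{2j}}},\qquad 1\leq j\leq k,
\end{equation*}
converge in distribution to independent standard Cauchy variables.
\item Suppose that $m=2k$ and that $\lambda_1=\dots=\lambda_m=(1-\delta)\zeta_n$. Then the unordered points $(\wh\lambda_j/\zeta_n-1)/\delta$, $j\leq k$, converge in distribution to the points $(1+y)/(1-y)$, where $y$ runs over the zeros of
\begin{equation}\label{Pade}
\det\big(N_{i+j+1}-y\,N_{i+j}\big)_{0\leq i,j<k}
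\end{equation}
and the $N_i$ are independent copies of $W(1)$.
\end{enumerate}
\end{cor}
\begin{proof}
It is given in Section \ref{SecProofCor}.
\end{proof}

The zeros of \eqref{Pade} are the poles of the $k$-th Pad\'e approximant at infinity of the white noise series $\sum_iN_i\,y^{-i-1}$. Barone \cite{B05} studies them in the complex case. Our last statement concerns the estimated spectral radius.

\begin{cor}\label{CorStab}
Assume \ref{H1}--\ref{H3}. Then $\dP(\rho(\wh A_n)<1)\to1$ if and only if $n(1-\rho(A_n))\to+\infty$. If $n(1-\rho(A_n))\to0$, then
\begin{equation*}
\limsup_{n\to+\infty}\ \dP\big(\rho(\wh A_n)<1\big)\leq\frac12 .
\end{equation*}
\end{cor}
\begin{proof}
It is given in Section \ref{SecProofCor}.
\end{proof}

\subsection{Some explicit examples}

Here $\mathcal C$ denotes a standard Cauchy variable.

\subsubsection{Simple unit roots}

Suppose that the unit eigenvalues of $A$ are simple, as in \cite{P20}, and that each one is the limit of a deep or an ordinary eigenvalue. For a deep eigenvalue $\lambda$, take $\zeta_n=\lambda/|\lambda|$. Then $m=1$, $Q=L=1$, $\alpha_0=W(1)$ and
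\begin{equation*}
\sqrt{\frac{n}{1-|\lambda|}}\ \Big(\frac{\wh\lambda_1}{\zeta_n}-1\Big)\cvd\frac{W(1)}{G(0)},\qquad\dE|G(0)|^2=\frac12 .
\end{equation*}
In the real case the limit is $\sqrt2\,\mathcal C$, which for $p=1$ is the result of \cite{AG08}. Also $\cW_n\cvd\chi^2_p$. If $\nu$ deep eigenvalues lie in the closed upper half-plane, independence and symmetry give $\dP(\rho(\wh A_n)<1)\to2^{-\nu}$. In particular, the bound in Corollary \ref{CorStab} is attained.

\subsubsection{A double unit root}

Let $p=2$, with both eigenvalues deep at $\zeta=1$. Then $\delta_1\delta_2=1-\theta_{n,1}-\theta_{n,2}$ and $R=(1,W)$. Whatever the ratio $\delta_1/\delta_2$,
\begin{equation*}
\Big(\frac{\wh\lambda_1-1}{\sqrt{\delta_1\delta_2}},\ n(\wh\lambda_2-1)\Big)\cvd\Big(\mathcal C,\ \frac{\int_0^1W_c\,\dd W}{\int_0^1W_c^2\,\dd u}\Big),\qquad W_c=W-\int_0^1W\,\dd u,
\end{equation*}
with independent components. The first estimate comes from the first two observations:
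\begin{equation*}
\wh\lambda_1-1=\Big(\frac{X_{n,0}}{X_{n,-1}}-1\Big)(1+o_{\dP}(1)).
\end{equation*}
The second has the Dickey--Fuller law of a regression with intercept. Likewise, $\cW_n/2$ has the limit law of the statistic $\Phi_1$ of Dickey and Fuller \cite{DF81}. By their tables, the limiting $95\%$ quantile of $\cW_n$ is about $9.2$, against $6.0$ for $\chi^2_2$. The standard inference that stationarity restores at first order is therefore lost.

\subsubsection{A triple root in an exponential neighborhood}

Let $a_n(z)=(z-1+\de^{-n})^3$. The three estimates lie on three scales,
\begin{equation*}
|\wh\lambda_1-1|\asymp_{\dP}\de^{-n},\qquad|\wh\lambda_2-1|\asymp_{\dP}\frac{\de^{-n/2}}{\sqrt n},\qquad|\wh\lambda_3-1|\asymp_{\dP}\frac1n .
\end{equation*}
We have $\de^n(\wh\lambda_1-1)\cvd G'(0)/G(0)$, which is distributed as $\mathcal C/\sqrt3$ by \eqref{CovCAR}. Since $R=(1,u,W)$, the limit of $n(\wh\lambda_3-1)$ is the Dickey--Fuller law with a linear trend.

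\subsection{Discussion on tangential approach and conclusion}\label{SecDisc}

Without \ref{H3}, the rule \eqref{Pair} can fail. Take $p=2$, a Gaussian noise and the eigenvalues $\rho\,\de^{\pm\di/n^2}$. For fixed $n\geq2$ and $\rho\to1$, the process $\sqrt{1-\rho}\,X_{n,t}$ converges in distribution to a sinusoid with non-zero amplitude. Hence $(1-\rho)S_{n-1}$ has an invertible limit and $\wh\theta_n-\theta_n\to0$ in probability. If $\rho=\rho_n$ tends to $1$ fast enough, both estimates are thus at distance about $n^{-2}$ from $1$, whereas \eqref{Pair} would put one of them at distance $1/n$. We do not treat such configurations.

\smallskip

It is conjectured in \cite{P20} that multiple unit roots raise the power of $1-\rho(A_n)$ in the normalization. That conjecture concerns moderate deviations in a slower regime, and we prove no deviation principle here. The predicted effect is nevertheless present in our setting. Suppose that $\rho(A_n)=1-o(1/n)$ is an eigenvalue of multiplicity $m$, and that no other eigenvalue tends to $1$. Multiplying \eqref{Pair} over $j$ gives the order of $\wh a_n(1)$, compared to which $a_n(1)$ is negligible. Therefore
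\begin{equation*}
\sum_{i=1}^p(\wh\theta_{n,i}-\theta_{n,i})\ \asymp_{\dP}\ \Big(\frac{1-\rho(A_n)}{n}\Big)^{m/2},
\end{equation*}
which is the $m$-th power of the scale of the OLS error in \cite{P20}.

\section{Technical proofs}\label{SecProofs}

By scaling, we take $\sigma=1$. Hypotheses \ref{H1}--\ref{H4} are in force unless stated otherwise, and $C$ denotes a constant that does not depend on $n$.

\subsection{Some linear algebra tools}

This subsection is deterministic. Fix $\zeta$ with $m\geq1$, and let $\mu_0,\dots,\mu_{m-1}$ be complex numbers depending on $n$. Let $\Lambda$ be the linear form on $\dC[w]$ that vanishes on the multiples of $P_n$ and satisfies $\Lambda(w^j)=\mu_j$ for $j<m$. We set $\mu_j=\Lambda(w^j)$ for all $j$. With $d^*_j=d_{\min(j,m)}$, define weights by
\begin{equation}\label{Weights}
v_{m-1}=d_m^{-1/2},\qquad\frac{v_j}{v_{j-1}}=\sqrt{d^*_j\,d^*_{j+1}}\quad(j\geq1).
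\end{equation}
Thus $v_j=d_{j+1}^{-1/2}(d_{j+2}\cdots d_m)^{-1}$ for $j<m$. Let $\xi_n=(\mu_j/v_j)_{0\leq j<m}$. For sets of non-negative integers $I=\{i_1<\dots<i_r\}$ and $J=\{j_1<\dots<j_r\}$, write
\begin{equation*}
[I\,|\,J]=\det(\mu_{i_a+j_b})_{a,b},\qquad v(I,J)=\prod_{a=1}^rv_{i_a+j_a},
\end{equation*}
and let $I_r=\{0,\dots,r-1\}$. The ratios in \eqref{Weights} tend to zero, so
\begin{equation}\label{Mono}
v(I',J)=o(v(I,J))\quad\text{if }I'\neq I\text{ and }i'_a\geq i_a\text{ for all }a.
\end{equation}

\begin{lem}\label{LemMinor}
If $(\xi_n)$ is bounded, then $[I\,|\,J]=O(v(I,J))$ for all $I,J$. If $i_r+j_r<m$, there is a non-zero polynomial $\Psi_{I,J}$ with real coefficients such that
\begin{equation*}
\frac{[I\,|\,J]}{v(I,J)}\longrightarrow\Psi_{I,J}(\xi)\quad\text{whenever }\xi_n\to\xi .
\end{equation*}
If moreover $d_j/d_{j+2}\to0$ for all $j\leq m-2$, then $\Psi_{I,J}(\xi)=\prod_a\xi_{i_a+j_a}$.
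\end{lem}
\begin{proof}
The coefficient of $w^{m-s}$ in $P_n$ is $O(d_m\cdots d_{m-s+1})$, and this product is at most $v_j/v_{j-s}$ for $j\geq m$. The relation $\Lambda(w^{j-m}P_n)=0$ then gives $\mu_j=O(v_j)$ for every fixed $j$, by induction. Now expand
\begin{equation}\label{Leibniz}
\frac{[I\,|\,J]}{v(I,J)}=\sum_{\pi}\operatorname{sgn}(\pi)\,\omega_\pi\prod_a\frac{\mu_{i_a+j_{\pi(a)}}}{v_{i_a+j_{\pi(a)}}},\qquad\omega_\pi=\frac{\prod_av_{i_a+j_{\pi(a)}}}{v(I,J)} .
\end{equation}
Any permutation $\pi$ is brought to the identity by exchanging inverted pairs. Each exchange replaces two of the indices $i_a+j_{\pi(a)}$ by two others that have the same sum and are strictly further apart. For $1\leq x\leq y$,
\begin{equation*}
\frac{v_x\,v_y}{v_{x-1}\,v_{y+1}}=\prod_{j=x}^{y}\sqrt{d^*_j/d^*_{j+2}} .
\end{equation*}
So, for $\pi\neq\mathrm{id}$, $\omega_\pi$ is a non-empty product of factors $(d^*_j/d^*_{j+2})^{1/2}$, which converge in $[0,1]$. Only $j\leq m-2$ occurs when $i_r+j_r<m$. Each exchange also increases the sum of the squares of the indices. Hence the monomial $\prod_a\xi_{i_a+j_a}$ comes from the identity alone, and has coefficient $1$. All the claims follow.
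\end{proof}

We call $\xi$ \emph{generic} if none of the finitely many $\Psi_{I,J}$ vanishes at $\xi$. Until the end of this subsection, we assume that $\xi_n$ converges to a generic point. Since $2h-2<m$, we have $\Delta_r\asymp v(I_r,I_r)$ for $r\leq h$. For large $n$, there are therefore unique polynomials $\varphi_0,\dots,\varphi_{h-1}$ of degree less than $h$ such that
\begin{equation*}
\Lambda(w^s\varphi_i)=\mathbf 1_{\{s=i\}}\qquad(0\leq s,i<h).
\end{equation*}
For $h\leq r\leq m$, let
\begin{equation*}
q_r=w^r-\sum_{i<h}\Lambda(w^r\varphi_i)\,w^i .
\end{equation*}
Then $\Lambda(q_r\varphi_i)=0$ for all $i$, so that $\Lambda(w^sq_r)=0$ for $s<h$. The family $\varphi_0,\dots,\varphi_{h-1},q_h,\dots,q_{m-1}$ is a basis of the polynomials of degree less than $m$. The scales of Theorem \ref{ThmPair} will come from
\begin{equation*}
\tau_j=\sqrt{d_{2j-1}\,d_{2j}}\quad(j\leq k),\qquad\tau_h=\sqrt{d_m}\quad\text{if $m$ is odd},\qquad\Theta_j=\tau_{j+1}\cdots\tau_h .
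\end{equation*}

\begin{lem}\label{LemBasis}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For $j\leq k$, $\Pi_{n,j}/(\tau_{j+1}\cdots\tau_k)$ has a non-zero limit.
\item For $i<k$ and $j<h$, the coefficient of $w^j$ in $\varphi_i$ is $o(\Theta_j)$.
\item If $m$ is even, then $q_h=\Pi_n$. If $m$ is odd, the coefficient of $w^j$ in $q_h$ is $o(\Theta_j)$ for $j<h$, we have $\varphi_k=(\Delta_k/\Delta_{k+1})\,\Pi_n$, and $\Delta_k/(\tau_h\Delta_{k+1})$ has a non-zero limit.
\item For $i<h$, $h\leq r<m$ and $0\leq s<m$,
\begin{equation*}
\varphi_i\to0,\qquad q_r\to w^r,\qquad\Lambda(w^s\varphi_i)\to\mathbf 1_{\{s=i\}},\qquad\Lambda(w^sq_r)\to0 .
\end{equation*}
\end{enumerate}
\end{lem}
\begin{proof}
By Cramer's rule, the coefficient of $w^j$ in $\Pi_n$ (take $r=k$) or in $q_h$ (take $r=h$) is
\begin{equation}\label{Cramer}
(-1)^{r-j}\,\frac{[I_r\,|\,I_{r+1}\setminus\{j\}]}{\Delta_r},\qquad\text{and}\qquad\frac{v(I_r,I_{r+1}\setminus\{j\})}{v(I_r,I_r)}=\prod_{a=j+1}^{r}\sqrt{d^*_{2a-1}\,d^*_{2a}} .
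\end{equation}
For $r=k$, all indices are at most $2k-1<m$, and Lemma \ref{LemMinor} gives (a). For $r=h$ and $m$ odd, the last factor of the product is $d_m=o(\tau_h)$, which gives the bound on $q_h$ in (c). For $m$ even, $q_h$ and $\Pi_n$ have the same definition. For $m$ odd, the formula for $\varphi_k$ follows from $\Lambda(w^k\Pi_n)=\Delta_{k+1}/\Delta_k$, and the last claim of (c) from $v_{2k}=1/\tau_h$.

The coefficient of $w^j$ in $\varphi_i$ is $\pm[I_h\setminus\{i\}\,|\,I_h\setminus\{j\}]/\Delta_h$. For $i=h-1$, the corresponding ratio of weights is $\tau_{j+1}\cdots\tau_{h-1}/v_{2h-2}$. This equals $\Theta_j$ if $m$ is odd and $\Theta_j\sqrt{d_m}$ if $m$ is even. For $i<h-1$, the ratio is of smaller order by \eqref{Mono}. This proves (b), and with (c) it gives $\varphi_i\to0$.

For $s\geq h$, we have $\Lambda(w^s\varphi_i)=\pm[(I_h\setminus\{i\})\cup\{s\}\,|\,I_h]/\Delta_h$, which tends to zero by \eqref{Mono}. Hence also $q_r\to w^r$. Finally, for $r,s\geq h$, the Schur complement formula gives
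\begin{equation*}
\Lambda(w^sq_r)=\frac{[I_h\cup\{s\}\,|\,I_h\cup\{r\}]}{\Delta_h}=O(v_{r+s}).
\end{equation*}
This tends to zero because $r+s\geq2h\geq m$ and $v_m=\sqrt{d_m}$.
\end{proof}

The next lemma is a form of the classical Newton polygon argument.

\begin{lem}\label{LemNewton}
Let $0<t_1\leq\dots\leq t_r$ depend on $n$, with convergent ratios $t_j/t_{j+1}$. Let $B_n$ and $B'_n$ be monic of degree $r$. Assume that, for each $j$, their coefficients of $w^j$ divided by $t_{j+1}\cdots t_r$ have the same non-zero limit. Then the zeros $w_j$ of $B_n$, numbered by increasing modulus, satisfy $w_j\asymp t_j$. The zeros $w'_j$ of $B'_n$ can be numbered so that $w_j/w'_j\to1$.
\end{lem}
\begin{proof}
Let $\{a+1,\dots,b\}$ be a maximal set on which the $t_j$ have the same order. Up to a factor with a non-zero limit, the coefficient of $y^j$ in $B_n(t_b\,y)/(t_b^{\,b}\,t_{b+1}\cdots t_r)$ is $\prod_{j<i\leq b}(t_i/t_b)$ if $j\leq b$, and $\prod_{b<i\leq j}(t_b/t_i)$ if $j>b$. It converges, and its limit is non-zero exactly when $a\leq j\leq b$. The limit polynomial thus has $b-a$ non-zero roots, and it is the same for $B'_n$. By Hurwitz's theorem, $b-a$ zeros of $B_n$ divided by $t_b$ converge to these roots, and likewise for $B'_n$. As the maximal set varies, this accounts for all $r$ zeros.
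\end{proof}

\begin{lem}\label{LemZeros}
Let $B_n$ be monic of degree $h$. Assume that $\kappa_i=\Lambda(w^iB_n)$ converges for each $i<h$, and that $\lim\kappa_k\neq0$ if $m$ is odd. Then the zeros of $B_n$, numbered by increasing modulus, satisfy $w_j\asymp\tau_j$. The zeros of $\Pi_n$ can be numbered so that $w_j/\pi_j\to1$ for $j\leq k$. If $m$ is odd, then $w_h\sim-\kappa_k\Delta_k/\Delta_{k+1}$.
\end{lem}
\begin{proof}
We have $B_n=q_h+\sum_{i<h}\kappa_i\varphi_i$. If $m$ is even, Lemma \ref{LemBasis} shows that Lemma \ref{LemNewton} applies with $t_j=\tau_j$ and $B'_n=\Pi_n$. If $m$ is odd, let $x=\kappa_k\Delta_k/\Delta_{k+1}$, so that $x/\tau_h$ has a non-zero limit. For $j<h$, the coefficient of $w^j$ in $B_n$ is $x\,\Pi_{n,j}+o(\Theta_j)$. The same is true of $B'_n=(w+x)\Pi_n$, because $\tau_j\leq d_m=o(\tau_h)$ for $j\leq k$. Lemma \ref{LemNewton} applies again. The zeros of $\Pi_n$ are $o(\tau_h)$, so $w_h$ is matched with $-x$.
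\end{proof}

\subsection{Proofs of the main results}

Let $f$ be a rational function that vanishes at infinity and has its poles in the open unit disc. We write
\begin{equation*}
f(z)=\sum_{i\geq1}f_i\,z^{-i},\qquad f[\veps]_t=\sum_{i\geq1}f_i\,\veps_{t+1-i},\qquad\Vert f\Vert^2=\sum_{i\geq1}|f_i|^2 .
\end{equation*}
The variable $f[\veps]_t$ is measurable with respect to $\cF_t=\sigma(\veps_s,\,s\leq t)$, and $\Vert f\Vert^2$ is the mean of $|f|^2$ on the unit circle. For a polynomial $b$, let $\cK(b)=\{q/b:\deg q<\deg b\}$.

We have $X_{n,t-i+1}=(z^{p-i}/a_n)[\veps]_t$, so the regressors span the space of the vectors $(f[\veps]_t)_{0\leq t<n}$ with $f\in\cK(a_n)$. The normal equations say that the orthogonal projection of $(\veps_{t+1})_{0\leq t<n}$ on this space corresponds to
\begin{equation}\label{fhat}
\wh f_n=\sum_{i=1}^p(\wh\theta_{n,i}-\theta_{n,i})\,\frac{z^{p-i}}{a_n}=1-\frac{\wh a_n}{a_n},
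\end{equation}
and $\cW_n$ is the squared length of the projection. Let $a^0_n$ be the monic real polynomial whose zeros are the ordinary eigenvalues. For large $n$, partial fractions give
\begin{equation}\label{Split}
\cK(a_n)=\cK(a_n^0)\oplus\bigoplus_\zeta\big(\cK(P_n)\oplus\cK(L_n)\big),
\end{equation}
where $P_n$ and $L_n$ are read as functions of $z$ through \eqref{Coord}. Let $Z$ be the causal solution of $L_n(D)Z=\sqrt n\,\eta$. For polynomials $q$ of degree less than $m$, respectively $\ell$,
\begin{equation}\label{Demod}
\frac{q(w)}{P_n(w)}[\veps]_t=\frac{\zeta_n^{\,t}}{\sqrt n}\,(q(D)Y)_t,\qquad\frac{q(w)}{L_n(w)}[\veps]_t=\frac{\zeta_n^{\,t}}{\sqrt n}\,(q(D)Z)_t .
\end{equation}

\subsubsection{The initial state}

\begin{lem}\label{LemInit}
The convergences \eqref{CvgBlock} and $((D^jZ)_0)_{j<\ell}\cvd(V^{(j)}(0))_{j<\ell}$ hold jointly for all blocks and all $\zeta$, and the limits are independent apart from conjugation. In particular $\xi_n\cvd\xi$, where $\xi$ is almost surely generic. The law of $\xi$ is invariant under $(\xi_j)\mapsto((-1)^j\,\overline{\xi_j})$.
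\end{lem}
\begin{proof}
For $|z|=1$, \ref{H3} gives $\delta_j\leq K|z-\lambda_j|$, and then $|z-\zeta_n|\leq(1+K)|z-\lambda_j|$. In other words, $|w+g_j|\geq\max(|w|,d_j)/C$. For $j<m$, bound the first $j$ factors of $P_n$ from below by $|w|/C$, and those of index $i\geq j+2$ by $d_i/C$. This yields
\begin{equation*}
\Big|\frac{w^j}{v_j\,P_n(w)}\Big|\leq\frac{C\sqrt{d_{j+1}}}{\max(|w|,d_{j+1})}\quad(j<m),\qquad\Big|\frac{w^j}{L_n(w)}\Big|\leq\frac{C}{\max(|w|,1)}\quad(j<\ell).
\end{equation*}
By \ref{H4}, the product of $v_j$ and of the factor in front of $\mu_j$ in \eqref{CvgBlock} has a non-zero limit, whose argument depends only on the block. By \eqref{Demod}, each variable of the statement is therefore of the form $f[\veps]_0$ with
\begin{equation}\label{Bump}
|f(z)|\leq\frac{C\sqrt\delta}{\max(|z-\zeta_n|,\delta)}\qquad(|z|=1),
\end{equation}
where $\delta=\delta_{j_1}$ for a block and $\delta=1/n$ for $Z$.

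Hence $\Vert f\Vert\leq C$, while $\max_i|f_i|$ is at most the mean of $|f|$ on the circle, which tends to zero. Lindeberg's condition follows, and it only remains to find the limit covariances. By \eqref{Bump}, the integral of $|f|^2$ outside $\{\epsilon\delta\leq|z-\zeta_n|\leq\delta/\epsilon\}$ is $O(\epsilon)$. Two such functions are thus asymptotically orthogonal if they belong to different unit eigenvalues, or if their widths $\delta$ have different orders. Applied to $\zeta$ and $\bar\zeta$, this also gives circularity in the non-real case. Within a block, put $z=\zeta_n\de^{\di\delta x}$. For $x\neq0$,
\begin{equation*}
\sqrt\delta\,f(z)=d_{j_1}^{\,j_1-j}\,g_{j_1+1}\cdots g_m\,\frac{w^j}{P_n(w)}\longrightarrow\frac{(\di x)^{j-j_0}}{\prod_{j_0<r\leq j_1}(\di x+c_r)} ,
\end{equation*}
and the left side is bounded by $C/\max(|x|,1)$ for $|x|\leq\pi/\delta$. Dominated convergence gives the covariances \eqref{CovCAR}. The argument for $Z$ is the same, with the limit $(\di x)^j/L(\di x)$.

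So $\xi$ is a non-degenerate Gaussian vector, real or circular, and almost surely no non-zero polynomial given in advance vanishes at $\xi$. Finally, \eqref{CovCAR} shows that $\dE[\xi_i\overline{\xi_j}]\in\di^{\,i-j}\,\dR$, which implies the invariance.
\end{proof}

\subsubsection{The ordinary component}

Let $\psi_1,\dots,\psi_{p_0}$ be an orthonormal basis of $\cK(a_n^0)$ with real coefficients. For $0<\epsilon\leq1/2$, let $\Omega_{n,\epsilon}$ be the set of $z\in\dC$ such that $|z-\lambda|\geq\epsilon(1-|\lambda|)$ for every ordinary $\lambda$. It contains the unit circle. For $u\in[0,1]$, set
\begin{equation*}
W_n(u)=\frac1{\sqrt n}\sum_{0\leq t<\lfloor nu\rfloor}\eta_t,\qquad M_{n,i}(u)=\frac1{\sqrt n}\sum_{0\leq t<\lfloor nu\rfloor}\psi_i[\veps]_t\,\veps_{t+1}.
\end{equation*}

\begin{lem}\label{LemOrd}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For fixed $\epsilon$, we have $\sup_{\Omega_{n,\epsilon}}|\psi_i|=o(\sqrt n)$.
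\item For each $u$, in probability,
\begin{equation*}
\frac1n\sum_{0\leq t<\lfloor nu\rfloor}\psi_i[\veps]_t\,\psi_j[\veps]_t\to u\,\mathbf 1_{\{i=j\}},\qquad\frac1n\sum_{0\leq t<\lfloor nu\rfloor}\zeta_n^{-t}\,\psi_i[\veps]_t\to0 .
\end{equation*}
\item The processes $W_n$, one for each $\zeta$, and $M_{n,i}$ converge to Brownian motions, jointly with the variables of Lemma \ref{LemInit}. Apart from conjugation, these Brownian motions are independent of each other and of the limits in that lemma.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Denote the ordinary eigenvalues by $z_1,\dots,z_{p_0}$. The Takenaka--Malmquist functions
\begin{equation*}
\frac{\sqrt{1-|z_j|^2}}{z-z_j}\prod_{i<j}\frac{1-\bar z_iz}{z-z_i},\qquad1\leq j\leq p_0,
\end{equation*}
form an orthonormal basis of $\cK(a_n^0)$, see \cite{W69}. Since $|1-\bar z_iz|\leq1-|z_i|^2+|z-z_i|$, each factor of the product is at most $1+2/\epsilon$ in modulus on $\Omega_{n,\epsilon}$. The first factor is $O((1-|z_j|)^{-1/2})=o(\sqrt n)$ there. The Cauchy--Schwarz inequality extends the bound to any element of norm $1$.

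(b) The second sum has a second moment at most $\sup_{|z|=1}|\psi_i|^2/n$, which tends to zero. For the first, by polarization, it suffices to treat $n^{-1}\sum_tf[\veps]_t^2$ for a real $f\in\cK(a_n^0)$ of norm $1$. By truncation, write $\veps_t=\veps'_t+\veps''_t$, where both sequences are i.i.d. and centered, $\veps'_t$ is bounded, and $\veps''_t$ has a variance as small as we wish. The mean of $n^{-1}\sum_tf[\veps'']_t^2$ is at most this variance. The sum $n^{-1}\sum_tf[\veps']_t^2$ is a non-negative quadratic form in $(\veps'_t)$. Its matrix $F$ has trace $\lfloor nu\rfloor/n$ and operator norm at most $\sup_{|z|=1}|f|^2/n$. Its variance is therefore $O(\operatorname{tr}F^2)=o(1)$, and the claim follows.

(c) The same truncation shows that the variables $\psi_i[\veps]_0^2$ are uniformly integrable, since $\dE\,\psi_i[\veps']_0^4$ is bounded. So the increments of our martingales satisfy Lindeberg's condition. Their predictable brackets converge in probability to those of the stated Brownian motions, by (b) and because $n^{-1}\sum_t(\zeta_n/\zeta'_n)^t\to0$ for distinct unit eigenvalues $\zeta,\zeta'$. These two conditions imply functional convergence \cite[Thm. VIII.3.33]{JS03}. Both conditions, and the martingale property, are preserved by conditioning on events of $\cF_0$ whose probabilities stay away from zero. The limit is thus the same under any such conditioning. Since the variables of Lemma \ref{LemInit} are $\cF_0$-measurable, this gives joint convergence and independence.
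\end{proof}

\subsubsection{Non-degeneracy of the limit regression}

\begin{lem}\label{LemLimReg}
Let $m+\ell\geq1$. Almost surely, $\int_0^1\overline RR^T\dd u$ is invertible, $Q(0)\neq0$ and, if $h\geq1$, $\alpha_{h-1}\neq0$. If $k+\ell\geq1$, then with positive probability $Q$ has a zero of positive real part.
\end{lem}
\begin{proof}
For real $s$, we add $s\mathbf x$ to the initial state of $V$ and $s\int_0^\cdot y$ to $W$, where $\mathbf x$ is a fixed vector and $y$ a fixed smooth function. By the Cameron--Martin theorem, the new law is equivalent to the original one. Each random entry of $R$ is increased by $s$ times a deterministic function. Let $R_*$ be the vector made of the polynomial entries of $R$ and of these functions, and let $Q_*=(w-1)^{k+\ell}$. We choose $(\mathbf x,y)$ so that the entries of $R_*$ are linearly independent, and so that the regression of $y$ on $R_*$ gives $Q=Q_*$, with $\alpha_{h-1}=1$ if $h\geq1$.

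If $h\geq1$, take $\mathbf x=0$ and let $y$ have the Laplace transform $\tilde y=w^{k-h}L/Q_*$. The transforms of the entries of $R_*$ are $w^{-i-1}$, $w^{-i}\tilde y$ and $w^i\tilde y/L$. After multiplication by $w^hQ_*$, the first group spans $\{qQ_*:\deg q<h\}$, and the other two span the polynomials of degree less than $k+\ell$. This proves independence. The identity
\begin{equation*}
\tilde y=w^{-h}+\Big(1-\frac{Q_*}{w^kL}\Big)\tilde y
\end{equation*}
shows that the fit is exact, with $Q=Q_*$ and $\alpha_{h-1}=1$. If $h=0$, let $\phi$ solve $Q_*(\partial)\phi=0$ with initial state $\mathbf x=(0,\dots,0,1)$, and let $y=L(\partial)\phi$. Then $R_*=(\phi^{(i)})_{i<\ell}$ has the independent transforms $w^i/Q_*$, and $y=(L-Q_*)(\partial)\phi$ is an exact fit with $Q=Q_*$.

Divide the random regressors and the response of the shifted regression by $s$, and let $s\to+\infty$. Almost surely, the Gram determinant is eventually non-zero, $Q\to Q_*$ and $\alpha_{h-1}/s\to1$. By Cramer's rule, the Gram determinant and its products with $Q(0)$ and $\alpha_{h-1}$ are polynomials in $s$. We have just seen that they are not identically zero. By Fubini's theorem, there is a fixed $s$ at which they are almost surely non-zero, and the equivalence of laws transfers this to $s=0$. The last claim follows in the same way from $Q\to Q_*$, with a large fixed $s$.
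\end{proof}

\subsubsection{Convergence of the regression}

We use the random $\cF_0$-measurable basis of \eqref{Split} that consists of the $\psi_i/\sqrt n$ and, at each $\zeta$, of
\begin{equation*}
\varphi_i/P_n\quad(0\leq i<h),\qquad q_{m-i}/P_n\quad(1\leq i\leq k),\qquad w^i/L_n\quad(0\leq i<\ell).
\end{equation*}
In this basis, \eqref{fhat} reads $\wh f_n=\wh f_n^{\,0}+\sum_\zeta\wh f_n^{\,\zeta}$, where $\wh f_n^{\,0}=n^{-1/2}\sum_i\nu_{n,i}\,\psi_i$ and
\begin{equation}\label{Coeffs}
\wh f_n^{\,\zeta}=\frac{E_n(w)}{P_n(w)}+\sum_{i<\ell}\frac{\gamma_{n,i}\,w^i}{L_n(w)},\qquad E_n=\sum_{i<h}\alpha_{n,i}\,\varphi_i+\sum_{i=1}^k\beta_{n,i}\,q_{m-i}.
\end{equation}

\begin{lem}\label{LemReg}
The matrix $S_{n-1}$ is invertible with probability tending to one. Jointly with the convergences of Lemmas \ref{LemInit} and \ref{LemOrd}, $(\nu_{n,i})_i$ converges to a standard Gaussian vector, $(\alpha_n,\beta_n,\gamma_n)\cvd\vartheta$ at each $\zeta$, and \eqref{Wald} holds.
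\end{lem}
\begin{proof}
By \eqref{Demod}, the regressors attached to $\zeta$ are $n^{-1/2}\zeta_n^{\,t}R_n(t/n)$, where
\begin{equation*}
R_n(u)=\Big(\big(\varphi_i(D)Y\big)_{i<h},\ \big(q_{m-i}(D)Y\big)_{1\leq i\leq k},\ \big(D^iZ\big)_{i<\ell}\Big)_{\lfloor nu\rfloor}.
\end{equation*}
We first prove that $R_n\cvd R$ uniformly on $[0,1]$, jointly with the earlier variables. Since $R_n$ is a function of the initial states and of $W_n$, Skorokhod's representation allows us to assume for this step that they converge almost surely, with $\xi$ generic.

The state $\mathbf Y=(D^jY)_{j<m}$ satisfies $\mathbf Y_{t+1}=(\mathrm{Id}+J_n/n)\mathbf Y_t+n^{-1/2}\eta_t\,\mathbf e$. Here $\mathbf e$ is the last vector of the canonical basis and $J_n$ is a companion matrix of $P_n$, which tends to the nilpotent shift $J$. Write $Y=Y^0+Y^1$, where $Y^0$ solves the homogeneous equation and $Y^1$ starts from the zero state. Summation by parts gives
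\begin{equation*}
\mathbf Y^1_t=W_n(t/n)\,\mathbf e+\frac1n\sum_{0\leq s<t}(\mathrm{Id}+J_n/n)^{t-1-s}J_n\,\mathbf e\ W_n(s/n).
\end{equation*}
Since $(\mathrm{Id}+J_n/n)^{\lfloor nu\rfloor}\to\de^{uJ}$ uniformly, $(D^jY^1)_{\lfloor nu\rfloor}\to W^{[m-j]}(u)$ uniformly for $j<m$. Next, for any polynomial $q$, the sequence $q(D)Y^0$ solves the homogeneous equation with initial state $(\Lambda(w^sq))_{s<m}$. If this state tends to $(x_s)$, then $(q(D)Y^0)_{\lfloor nu\rfloor}\to\sum_sx_s\,u^s/s!$ uniformly. Lemma \ref{LemBasis}(d) now yields
\begin{equation*}
(\varphi_i(D)Y)_{\lfloor nu\rfloor}\to u^i/i!\qquad\text{and}\qquad(q_{m-i}(D)Y)_{\lfloor nu\rfloor}\to W^{[i]}(u).
\end{equation*}
The same state recursion with $L_n$ in place of $P_n$ gives $(D^iZ)_{\lfloor nu\rfloor}\to V^{(i)}(u)$. Hence $R_n\cvd R$.

We return to the original probability space. The diagonal block of the Gram matrix at $\zeta$ is $\int_0^1\overline{R_n}R_n^T\dd u$, and the ordinary block tends to the identity by Lemma \ref{LemOrd}(b). Every other entry has the form $n^{-1}\sum_tx_t\,U_n(t/n)$, where $U_n$ converges in distribution to a continuous process, and $x_t$ is either $(\zeta_n/\zeta'_n)^t$ with $\zeta\neq\zeta'$ or $\zeta_n^{\pm t}\psi_i[\veps]_t$. In both cases $n^{-1}\sum_t|x_t|=O_{\dP}(1)$, and $n^{-1}\sum_{t<\lfloor nu\rfloor}x_t\to0$ in probability for each $u$. Replace $U_n$ by a step function on a fixed grid, let $n\to+\infty$, and then refine the grid. This shows that these entries tend to zero. By Lemma \ref{LemLimReg}, the Gram matrix has an invertible block diagonal limit.

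The inner products of the response with the regressors are $M_{n,i}(1)$ and $\int_0^1\overline{R_n}(u-)\,\dd W_n(u)$. By \cite[Thm. 2.2]{KP91}, if adapted c\`adl\`ag integrands converge in distribution jointly with martingales whose expected quadratic variations are bounded, then the stochastic integrals converge jointly with them. This applies here, and we may include the initial states and the $M_{n,i}$ among the integrands. The integrals thus converge to $\int_0^1\overline R\,\dd W$. The coefficients and the squared length of the projection are continuous functions of the Gram matrix and of these inner products, which ends the proof.
\end{proof}

\subsubsection{Proof of Theorems \ref{ThmPair} and \ref{ThmLaw}}\label{SecProofThm}

The convergences \eqref{CvgBlock} and \eqref{Wald} are already proved. The polynomials $\wh a_n$ and $\Pi_n$ are deterministic functions of the vectors $\xi_n$ and of the coefficients in Lemma \ref{LemReg}. By Skorokhod's representation, we may assume that all of these converge almost surely, together with $\cW_n$. We fix an outcome for which each $\xi$ is generic and the almost sure conclusions of Lemma \ref{LemLimReg} hold.

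\smallskip

\textit{The ordinary eigenvalues.} By Lemma \ref{LemOrd}(a), $\wh f_n^{\,0}\to0$ uniformly on $\Omega_{n,\epsilon}$. The numerators and the monic denominators in \eqref{Coeffs} converge, so $|\wh f_n^{\,\zeta}|\leq C/|w|$ for large $|w|$. The complement of $\Omega_{n,\epsilon}$ is a union of $p_0$ discs, on whose closures $n|z-\zeta_n|\to+\infty$ uniformly for each $\zeta$. Hence, for large $n$, we have $|\wh f_n|<1$ on its boundary. The monic polynomials $a_n(1-s\wh f_n)$, $0\leq s\leq1$, do not vanish there. Each connected component of the union therefore contains as many zeros of $\wh a_n$ as ordinary eigenvalues. Two intersecting discs have radii within a factor $3$, so a component containing $\lambda$ has diameter at most $2p\,3^p\epsilon\,(1-|\lambda|)$. Since $\epsilon$ is arbitrary, we obtain the matching with $\wh\lambda-\lambda=o(1-|\lambda|)$.

\smallskip

\textit{The scale $1/n$.} Fix $\zeta$ and let
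\begin{equation*}
F_n(w)=P_n(w)\,\frac{\wh a_n(z)}{a_n(z)}=P_n(w)\,\big(1-\wh f_n(z)\big).
\end{equation*}
When $w$ stays in a compact set, $z\in\Omega_{n,1/2}$ for large $n$, and $\wh f_n-\wh f_n^{\,\zeta}$ is analytic and tends to zero uniformly. By Lemma \ref{LemBasis}(d), $E_n\to\sum_i\beta_iw^{m-i}$. Hence
\begin{equation*}
L_n(w)F_n(w)\longrightarrow w^h\,Q(w)\quad\text{locally uniformly on }\dC .
\end{equation*}
On each compact set, the left side is eventually $\wh a_n(z)$ times an analytic function without zeros. Since $Q(0)\neq0$, Hurwitz's theorem shows that exactly $h$ eigenvalues of $\wh A_n$ have a coordinate tending to $0$. It also shows that $k+\ell$ coordinates tend to the zeros of $Q$, and the others to infinity. This proves (iii). Together with the first step, it accounts for all $p$ eigenvalues of $\wh A_n$, so $\wh\theta_n-\theta_n\to0$.

\smallskip

\textit{The smaller scales.} Let $m\geq1$ and $B_n(w)=\prod_{j\leq h}(w-\wh w_j)$, so that $B_n\to w^h$. Choose a closed disc centered at $0$ on which $QL$ does not vanish. For large $n$, $U_n=F_n/B_n$ is analytic on the disc. It converges uniformly to $Q/L$ on the boundary circle, hence on the disc by the maximum principle. By \eqref{Coeffs}, $F_n+E_n$ is $P_n$ times an analytic function. Therefore, modulo analytic multiples of $P_n$,
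\begin{equation}\label{Congr}
w^iB_n\equiv-\frac{w^i}{U_n}\,E_n .
\end{equation}
Let $T_{n,i}$ be the polynomial of degree less than $m$ that interpolates $w^i/U_n$ at the zeros of $P_n$, with multiplicities. Hermite's formula \cite{W69}, with an integral over the boundary circle, reads
\begin{equation*}
T_{n,i}(w)=\frac1{2\pi\di}\oint\frac{y^i}{U_n(y)}\ \frac{P_n(y)-P_n(w)}{(y-w)\,P_n(y)}\,\dd y .
\end{equation*}
Since $P_n\to w^m$, it shows that $T_{n,i}$ tends to the Taylor polynomial of $w^iL/Q$ of degree $m-1$ at $0$. By \eqref{Congr}, the polynomial $w^iB_n+T_{n,i}E_n$ is divisible by $P_n$, so that
\begin{equation*}
\Lambda(w^iB_n)=-\Lambda(T_{n,i}\,E_n).
\end{equation*}
By Lemma \ref{LemBasis}(d), $\Lambda(w^sE_n)$ tends to $\alpha_s$ for $s<h$, and to $0$ for $h\leq s<m$. It follows that $\Lambda(w^iB_n)$ converges for every $i<h$, and that
\begin{equation*}
\Lambda(w^{h-1}B_n)\longrightarrow-\frac{\alpha_{h-1}\,L(0)}{Q(0)}\neq0 .
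\end{equation*}
Lemma \ref{LemZeros} gives (i) and (ii), which completes the proof of Theorem \ref{ThmLaw}.

\smallskip

\textit{The exact orders.} The three steps show that $\wh w_j\asymp\tau_j$ for $j\leq h$, that $\wh w_j\asymp1$ for $h<j\leq m+\ell$, and that $|\wh w_j|\sim d_j$ for $j>m+\ell$. After division by $n$, this is \eqref{Pair}. Thus Theorem \ref{ThmPair} holds under \ref{H4}. In general, every subsequence has a further subsequence satisfying \ref{H4}, along which the proof applies unchanged. This is enough for convergence in probability and for boundedness in probability. \hfill\qed

\subsubsection{Proof of Corollaries \ref{CorLaw} and \ref{CorStab}}\label{SecProofCor}

We keep the almost sure representation used above.

\smallskip

\textit{Corollary \ref{CorLaw}(i).} The assumption gives $d_j/d_{j+2}\to0$ for all $j\leq m-2$, and $\tau_j=o(\tau_{j+1})$. By \eqref{Cramer} and the last claim of Lemma \ref{LemMinor},
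\begin{equation*}
\Pi_{n,j}\sim(-1)^{k-j}\prod_{a=j+1}^k\frac{\mu_{2a-1}}{\mu_{2a-2}} .
\end{equation*}
The coefficients of $\prod_a(w-\mu_{2a-1}/\mu_{2a-2})$ have the same equivalents. Lemma \ref{LemNewton} and Theorem \ref{ThmLaw}(i) give $\wh w_j/\tau_j\to\xi_{2j-1}/\xi_{2j-2}$. These ratios involve different blocks, so they are independent. If $2j-1$ and $2j$ lie in different blocks, both blocks are singletons and both eigenvalues are real. Then $\xi_{2j-2}$ and $\xi_{2j-1}$ are independent $\mathcal N(0,1/2)$ variables. Otherwise $\{2j-1,2j\}$ is a block, with a real polynomial $w^2+b_1w+b_0$ and $\tau_j/d_{2j}\to\sqrt{b_0}$. The ratio is then $G'(0)/(\sqrt{b_0}\,G(0))$. By \eqref{CovCAR}, $G(0)$ and $G'(0)$ are independent, with variances $1/(2b_0b_1)$ and $1/(2b_1)$. In both cases the ratio is standard Cauchy.

\smallskip

\textit{Corollary \ref{CorLaw}(ii).} There is one block, with polynomial $(w+1)^m$. Let $\Lambda_\infty(q)=q(\partial)G(0)$ for $\deg q<m$. By Theorem \ref{ThmLaw}(i), the points converge to the zeros of the monic polynomial $\Pi$ of degree $k$ such that $\Lambda_\infty(q\Pi)=0$ whenever $\deg q<k$. The functions $\sqrt2\,(\di x-1)^i/(\di x+1)^{i+1}$ are orthonormal in $L^2(\dd x/2\pi)$. By \eqref{CovCAR}, the variables
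\begin{equation*}
N_i=\sqrt2\,\Lambda_\infty\big((w-1)^i(w+1)^{m-1-i}\big),\qquad0\leq i<m,
\end{equation*}
are thus independent copies of $W(1)$. Put $y=(w-1)/(w+1)$ and write $\Pi=(w+1)^k\sum_{j\leq k}b_j\,y^j$. Taking $q=(w+1)^{k-1}y^i$ gives $\sum_jb_jN_{i+j}=0$ for $i<k$. Since $\det(N_{i+j})_{i,j<k}\neq0$ almost surely, $\sum_jb_jy^j$ has degree $k$ and is proportional to \eqref{Pade}. It equals $1$ at $y=1$, and $w=(1+y)/(1-y)$ gives the zeros of $\Pi$.

\smallskip

\textit{Corollary \ref{CorStab}.} By passing to subsequences, we may assume \ref{H4}. If all eigenvalues are ordinary, the first claim of Theorem \ref{ThmLaw} gives $\dP(\rho(\wh A_n)<1)\to1$. In any case, $\rho(\wh A_n)<1$ forces $\re\wh w_j<0$ for all $j$. If $\ell\geq1$ at some $\zeta$, Theorem \ref{ThmLaw}(iii) and Lemma \ref{LemLimReg} show that the upper limit of $\dP(\rho(\wh A_n)<1)$ is less than $1$.

It remains to prove the bound $1/2$ when $m\geq1$ at some $\zeta$, which is the case if $n(1-\rho(A_n))\to0$. If $m=1$, then $\wh w_1/\tau_1\to\alpha_0L(0)/(Q(0)\,\xi_0)$. Since $\xi_0$ is independent of $(W,V)$, the real part of this limit is symmetric and almost surely non-zero. If $m\geq2$, let $I=I_k$ and $J=I_{k+1}\setminus\{k-1\}$. By \eqref{Cramer} and Theorem \ref{ThmLaw}(i),
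\begin{equation*}
\frac1{\tau_k}\sum_{j\leq k}\wh w_j\longrightarrow\Xi=\frac{\Psi_{I,J}(\xi)}{\Psi_{I,I}(\xi)} .
\end{equation*}
In \eqref{Leibniz}, the sum of the indices of a monomial is odd for $\Psi_{I,J}$ and even for $\Psi_{I,I}$. The symmetry of Lemma \ref{LemInit} therefore maps $\Xi$ to $-\overline\Xi$, so $\re\Xi$ is symmetric. Moreover, $\re(\Psi_{I,J}\overline{\Psi_{I,I}})$ is a polynomial in the real and imaginary parts of $\xi$ that does not vanish identically on $\dR^m$, so $\re\Xi\neq0$ almost surely. In both cases, the limit has a positive real part with probability $1/2$, and the bound follows. \hfill\qed

\end{document}
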